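# Sharp concentration of waves in a wide disordered slab

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Zhao and Tian proposed two sub-Gaussian inequalities for the energy profile of waves in an open disordered medium with $N$ channels. One contains a Lipschitz constant that was estimated only numerically, and the other rests on a numerically observed formula. We give unconditional replacements for the two-dimensional lattice Helmholtz equation in a wide slab of fixed thickness, at frequency $0<\Omega<2$. The disorder is independent and identically distributed, in a class containing Gaussian and uniform disorder of any strength. Wave-to-wave and sample-to-sample fluctuations of bounded observables are $O(N^{-1/2})$, and a deviation of fixed size from the disorder mean has probability at most $Ce^{-a\ln^2N}$. For Gaussian disorder and at least three layers, the order $\ln^2N$ is exact for the energy profile, and the largest Lipschitz constant along the profile is $\exp\Theta(\sqrt{\ln N})$ with high probability. In that case the proposed sample-to-sample inequality fails inside the medium, and our wave-to-wave inequality improves the exponent in Lévy's lemma by an unbounded factor.

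---

A single disordered sample, lit by a single generic wave, is expected to show the same energy profile as an average over samples and waves. Fang, Zhao and Tian [1] approached this question through the concentration of measure. Let $I_x(c)$ be the energy at depth $x$ for an incoming amplitude $c\in S^{2N-1}$, and let $W(x;\omega)$ be its mean over $c$ in the disorder realization $\omega$. Their main results, Eqs. (6) and (10) of [1], have the form

$$\Pr\nolimits_c\big(|I_x-W|>\varepsilon\big)\le 2e^{-aN\varepsilon^2/\|I_x\|_{\rm Lip}^2},\tag{1}$$

$$\Pr\nolimits_\omega\big(|W-\mathrm E W|>\varepsilon\big)\le 2e^{-aN\varepsilon^2}.\tag{2}$$

Inequality (1) is Lévy's lemma. It gives concentration only once the Lipschitz constant is controlled, and $\|I_x\|_{\rm Lip}=O(1)$ was inferred from simulations. Inequality (2) was derived for Gaussian disorder in a wide slab of fixed thickness, using a formula for the eigenchannel profiles that was also checked numerically.

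For a given quadratic form, bounds finer than (1) are available, from the Hanson–Wright inequality [2] to recent sharp estimates [3,4]. They take the spectrum of the form as input. For $I_x$ this is the spectrum of deposition eigenvalues, which Bender *et al.* [5] studied by experiment, simulation and a random-matrix model. The obstacle to a proof is that long-lived resonances can store a very large energy.

Saddle-point calculations for weakly disordered two-dimensional conductors predict log-normal tails for such events [6,7], but they are not rigorous. The general rigorous bound on resolvents of dissipative operators gives only a $1/t$ tail [8], which does not even yield a variance. For random boundary potentials, Jakšić and Last [9] proved absolute continuity of the spectrum within the free band and, in two dimensions at weak or strong disorder, absence of surface spectrum there. These are statements about spectral type rather than fluctuations.

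In this work we prove a log-normal tail bound for the Green's function of a slab of fixed thickness. For the model of Step 1 below, it leads to the following results.

- For all but a vanishing fraction of samples, $\|I_x\|_{\rm Lip}^2$ in (1) can be replaced by $C(1+\varepsilon\|I_x\|_{\rm Lip})$, and $\|I_x\|_{\rm Lip}\le e^{C\sqrt{\ln N}}$ (Theorem 2).
- Sample-to-sample fluctuations obey a bound that crosses over from Gaussian to log-normal at $\varepsilon\sim N^{-1/2}\ln N$ (Theorem 2).
- For Gaussian disorder, the bound on the Lipschitz constant and the log-normal tail are attained, up to constants in the exponents, at each interior layer or its mirror image. In particular (2) is false there (Theorem 3).
- The profile and its rescaled wave-to-wave variance have deterministic limits as $N\to\infty$, as observed numerically in [1] (Theorem 4).

*Construction of the theory.* There are five steps. We state and discuss the results here and give full proofs in the Supplemental Materials (SM).

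*Step 1 – Formulation of the problem.* Consider

$$(\Delta+\Omega^2-\omega)\psi=0\quad\text{on }\mathbb Z\times\{1,\dots,w\},$$

where $\Delta$ is the lattice Laplacian with hard walls at $y=0$ and $y=w+1$, and $0<\Omega<2$. The simulations in [1] correspond to $\Omega=1$. The potential $\omega$ vanishes outside the layers $1\le x\le L$. Inside them we assume:

**(D)** $\omega_r=\mathsf f(\xi_r)$, where the $\xi_r$ are independent standard Gaussians, $\mathsf f$ is a real $C^1$ function with bounded derivative, and the law of $\omega_r$ has a bounded density.

All nondegenerate Gaussian and uniform laws qualify. Throughout, $L$, $\Omega$ and $\mathsf f$ are fixed, and $w\ge w_0(L,\Omega,\mathsf f)$. The letters $a$ and $C$ denote small and large positive constants that depend only on $L,\Omega,\mathsf f$ and may change from line to line.

Let $h$ be the adjacency matrix of $\{1,\dots,w\}$. Its eigenvectors are $\sin(qy)$, with $q=\pi j/(w+1)$ and eigenvalues $2\cos q$. Put $\lambda=4-\Omega^2-h$, whose spectrum lies in $[2-\Omega^2,6]$. A mode is open if $\lambda<2$, that is, if $q<q_0$, where $2\cos q_0=2-\Omega^2$. There are $N=q_0w/\pi+O(1)$ open modes.

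Define $\Sigma$ as a function of $\lambda$ by $\Sigma+\Sigma^{-1}=\lambda$, with $\operatorname{Im}\Sigma>0$ on open modes and $0<\Sigma\le1$ on the others. The mode velocity is $v=\operatorname{Im}\Sigma$. Eliminating the leads gives the following operator on $\mathbb C^{Lw}$:

$$(H\phi)_x=(\lambda+\omega_x)\phi_x-\phi_{x-1}-\phi_{x+1},\qquad \phi_0:=\Sigma\phi_1,\quad \phi_{L+1}:=\Sigma\phi_L.\tag{3}$$

We have $H=H_0-i\Gamma$ with $H_0,\Gamma$ real symmetric. Here $\Gamma=\Gamma_-+\Gamma_+$, where $\Gamma_-$ is $v$ acting on layer $1$ and $\Gamma_+$ is $v$ acting on layer $L$. Since $\det H$ is a nonzero polynomial in $\omega$, the Green's function $G=H^{-1}$ exists almost surely. It satisfies $\operatorname{Im}G=G\Gamma G^*$.

Let $c$ be a unit vector in the span of the open modes. The incoming wave $\Sigma^{x-1}v^{-1/2}c$ produces the field $\psi=-2iG\Gamma_-^{1/2}c$ in the slab. An *observable* is a Hermitian matrix $\hat O$ on $\mathbb C^{Lw}$ with $\|\hat O\|\le1$. We write

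$$O(c)=\langle\psi,\hat O\psi\rangle=\langle c,Ac\rangle,\qquad A=4\Gamma_-^{1/2}G^*\hat OG\Gamma_-^{1/2},\qquad \bar O=\frac{\operatorname{Tr}A}{N},\tag{4}$$

with $A$ regarded as an $N\times N$ matrix. The amplitude $c$ is uniform on the sphere and independent of $\omega$.

The Euclidean Lipschitz constant $\|O\|_{\rm Lip}$ equals the difference between the largest and smallest eigenvalues of $A$. For the upper bound, subtract their midpoint from $A$. For the lower bound, differentiate along a great circle through the two eigenvectors.

The energy profile is $I_x(c)=\|b\psi_x\|^2$. The choice $b=v^{1/2}$ gives the definition in [1], and $b=1$ gives the unweighted energy. All results hold for both. We denote the corresponding matrix by $A_x$, so that $W(x;\omega)=\operatorname{Tr}A_x/N$.

*Step 2 – Rarity of long-lived resonances.* Let $\mathcal N(t)$ be the number of singular values of $H$ that are at most $1/t$, and set

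$$\Lambda(t)=\ln t\cdot\min(\ln t,N).$$

**Theorem 1.** *Under (D), for all $t\ge1$,*

$$\mathrm E\,\mathcal N(t)\le CNe^{-a\Lambda(t)}.\tag{5}$$

The mechanism is as follows. An approximate null vector of $H$ barely radiates, so its first layer nearly has a gap in its Fourier spectrum. An uncertainty principle then forces it to be appreciable on at least of order $\ln t$ sites. A fixed fraction of the potentials there must be tuned to precision $t^{-a}$, which has probability $e^{-a\ln^2t}$.

*Step 3 – Concentration inequalities.*

**Theorem 2.** *Assume (D).*

*(i) With probability at least $1-Ce^{-a\ln^2N}$ over $\omega$, every observable and every $\varepsilon>0$ satisfy*

$$\Pr\nolimits_c\big(|O(c)-\bar O|>\varepsilon\big)\le2\exp\Big(-\frac{aN\varepsilon^2}{1+\varepsilon\|O\|_{\rm Lip}}\Big).\tag{6}$$

*With probability at least $1-N^{-2}$, every observable satisfies $\|O\|_{\rm Lip}\le e^{C\sqrt{\ln N}}$.*

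*(ii) For every deterministic observable and every $\varepsilon\ge1/N$,*

$$\Pr\nolimits_\omega\big(|\bar O-\mathrm E\bar O|>\varepsilon\big)\le C\exp\big(-a\min\{N\varepsilon^2,\Lambda(N\varepsilon)\}\big).\tag{7}$$

*The same bound holds for $\Pr_{\omega,c}(|O(c)-\mathrm E\bar O|>\varepsilon)$.*

Thus one wave in one wide sample reproduces the ensemble profile to accuracy $O(N^{-1/2})$. The Bernstein form of (6) is classical [2]. The new content is that its variance constant is independent of $N$, together with the bound on $\|O\|_{\rm Lip}$.

*Step 4 – Sharpness.*

**Theorem 3.** *Let the $\omega_r$ be independent centered Gaussians of any fixed positive variance. Let $L\ge3$, $1<x<L$ and $x'=L+1-x$.*

*(i) With probability at least $1-Ce^{-a\ln^2N}$, there is $x_*\in\{x,x'\}$ such that*

$$\|I_{x_*}\|_{\rm Lip}\ge e^{a\sqrt{\ln N}},\qquad \Pr\nolimits_c\big(I_{x_*}-W(x_*;\omega)>1\big)\ge\exp\big(-Ne^{-a\sqrt{\ln N}}\big).\tag{8}$$

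*(ii) For $N^{-1/2}\le\varepsilon\le e^{aN}$,*

$$\Pr\nolimits_\omega\Big(\max_{x_*\in\{x,x'\}}\big[W(x_*;\omega)-\mathrm EW(x_*;\omega)\big]>\varepsilon\Big)\ge e^{-C\ln^2(N\varepsilon)}.\tag{9}$$

The exponents in (7) and (9) agree up to constants for $N^{-1/2}\ln N\le\varepsilon\le e^{aN}$. Taking $\varepsilon=1$ shows that (2), with $a$ independent of $N$, cannot hold at both $x$ and $x'$.

At the layer $x_*$ in (8), the wave-to-wave probability of a unit deviation is $\exp(-Ne^{-\Theta(\sqrt{\ln N})})$ for most samples. At the fluctuation scale $\varepsilon\sim N^{-1/2}$, the exponent in (1) tends to zero there, whereas the exponent in (6) stays of order one.

*Step 5 – The limiting steady state.*

**Theorem 4.** *Assume (D). For each $1\le x\le L$ there are deterministic finite numbers $W_\infty(x)$ and $\sigma_x^2\ge0$ such that, almost surely as $w\to\infty$,*

$$W(x;\omega)\to W_\infty(x),\qquad N\operatorname{var}_c(I_x)\to\sigma_x^2,$$

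*and the law of $\sqrt N\,(I_x-W)$ under $\Pr_c$ tends to the centered Gaussian of variance $\sigma_x^2$.*

The sample-independent variance curve seen in [1] therefore exists. In the setting of Theorem 3, however, it cannot be proportional to $\|I_x\|_{\rm Lip}^2$ as in Eq. (14) of [1].

We do not track the dependence of the constants on $L$, and we do not prove that $W_\infty$ is a diffusive profile. Slabs whose thickness grows with $N$, and three-dimensional slabs, are not treated here.

---

# Supplemental Materials

- Sec. S0 lists standard tools.
- Sec. S1 proves an uncertainty principle and a small-ball estimate.
- Secs. S2–S5 prove Theorems 1–4, in order.

Unmarked norms are Euclidean norms or operator norms. A *column* is the set of $L$ sites with a given $y$.

## S0 Standard tools

**Bounded differences [13].** If changing one of $d$ independent variables changes $X$ by at most $B$, then each one-sided deviation of size $u$ from $\mathrm EX$ has probability at most $e^{-2u^2/(dB^2)}$. We combine this with rank inequalities, as in [14].

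**Poisson inequality [10].** If $F\not\equiv0$ is entire and $|F(z)|\le e^{\sigma|\operatorname{Im}z|}$, then for nonreal $z$,

$$\ln|F(z)|\le|\operatorname{Im}z|\Big(\sigma+\frac1\pi\int_{\mathbb R}\frac{\ln|F(t)|}{|t-z|^2}\,dt\Big).\tag{S1}$$

**Images.** A vector on $\{1,\dots,w\}$ extends to an odd sequence of period $2(w+1)$. A function of $h$ acts on this extension by convolution with the Fourier coefficients of its symbol.

The symbols of $\Sigma$ and $b$ are absolutely continuous in $q$. Their derivatives have singularities no worse than $|q\mp q_0|^{-3/4}$, so they lie in $L^{5/4}$. By the Hausdorff–Young and Hölder inequalities, the Fourier coefficients are summable. Hence $\Sigma$ and $b$ are bounded on $\ell^1$, uniformly in $w$.

**Singular points on paths.** If $H$ is singular at the point $s_0$ of a Lipschitz path of potentials, then $\|G\|\ge\mathrm{const}/|s-s_0|$ along the path. A path on which $\|G\|$ is locally integrable therefore contains no singular point.

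## S1 Two lemmas

### S1.1 An uncertainty principle

The first lemma is a finite-scale relative of the gap theorems of Levinson and Beurling [10]. What matters later is that the density $\beta$ does not depend on $\epsilon$.

**Lemma 1.1.** *Let $0<\kappa<1$, $\beta=\kappa/128$ and $0<\epsilon<1$. There are integers $J,m_0$ with the following property. Suppose that $m\ge m_0$ is an integer, that $0\ne u\in\ell^2(\mathbb Z)$ has Fourier transform vanishing on $(-\kappa,\kappa)$, and that $|u(0)|\ge e^{-m}\|u\|$. Then, for some $n\in\{2m,4m,\dots,2^Jm\}$, at least $\beta n$ integers $y\in(n,2n]$ satisfy $|u(y)|\ge e^{-\epsilon n}\|u\|$.*

*Proof.* Normalize $\|u\|=1$. Fourier inversion gives an entire function $F$ with $F(y)=(-1)^yu(y)$ on $\mathbb Z$ and $|F(z)|\le e^{(\pi-\kappa)|\operatorname{Im}z|}$. Suppose the conclusion fails at every scale.

Fix a scale $n$, and call an integer *large* if $|F|\ge e^{-\epsilon n}$ there. Choose $B\in\mathbb Z+\frac12$ with $\epsilon n/8\le B\le\epsilon n/4$. The interval $(n,2n]$ contains at least $n/(4B)$ disjoint blocks of $2B$ consecutive integers. It contains fewer than $\beta n$ large integers. Hence at least $n/(8B)$ blocks contain at most $\kappa B/16$ large integers each.

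Translate such a block so that it is centered at $0$, and let $T$ be its set of large integers. Put

$$P(z)=\prod_{t\in T}\frac{z-t}{3B},\qquad \Phi(z)=F(z)P(z)e^{-\kappa z^2/(2B)}.$$

On the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le B$ we have $|P|\le1$. On its boundary, $|\sin\pi\zeta|\ge e^{\pi|\operatorname{Im}\zeta|}/4$, and therefore

$$\Big|\frac{\Phi(\zeta)}{\sin\pi\zeta}\Big|\le4\exp\Big(-\frac{\kappa|\operatorname{Im}\zeta|}2-\frac{\kappa(\operatorname{Re}\zeta)^2}{2B}\Big)\le4e^{-\kappa B/2}.$$

For real noninteger $z$ with $|z|\le B/2$, the residue theorem on this square gives

$$\Phi(z)=\frac{\sin\pi z}{2\pi i}\oint\frac{\Phi(\zeta)\,d\zeta}{(\zeta-z)\sin\pi\zeta}+\sum_{|y|<B}\Phi(y)\frac{\sin\pi(z-y)}{\pi(z-y)}.$$

The function $\Phi$ vanishes on $T$. At the other integers of the block, $|\Phi|\le e^{-\epsilon n}\le e^{-\kappa B}$. Thus $|\Phi(z)|\le12e^{-\kappa B/2}$ when $m_0$ is large.

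For every real $t$, the average of $\ln(3B/|z-t|)$ over $z\in[-B/2,B/2]$ is at most $1+\ln6<3$. The average of $\ln|F|$ over this interval is consequently at most

$$\ln12-\frac{\kappa B}2+\frac{\kappa B}8+3|T|\le-\frac{\kappa B}8.$$

Since $\ln|F|\le0$ on $\mathbb R$, summing over the blocks gives

$$\int_n^{2n}\ln|F(t)|\,dt\le-\kappa\epsilon n^2/512.$$

If $|z|=m$ and $t\in[n,2n]$, then $|t-z|\le3n$. Inserting all $J$ scales into (S1) yields

$$\ln|F(z)|\le|\operatorname{Im}z|\Big(\pi-\frac{J\kappa\epsilon}{4608\pi}\Big)\le-2|\operatorname{Im}z|$$

for a suitable $J$. Averaging over the circle $|z|=m$ and using subharmonicity gives $\ln|F(0)|\le-4m/\pi<-m$, a contradiction. $\square$

### S1.2 A small-ball estimate

The second lemma adapts the net method for rectangular random matrices [11] to diagonal randomness.

**Lemma 1.2.** *Let $\omega$ be a real diagonal $d\times d$ matrix with independent entries whose densities are at most $\varrho$. Let $M\ge\max(d,2)$, $0<\eta\le1/3$ and $0<\theta\le1$. Fix a real matrix $K$ with $\|K\|\le M$, a subspace $\mathcal F\subset\mathbb R^d$, a real symmetric matrix $0\le Q\le1$, and an index set $T$ on which $Q_{rr}\ge\theta$. Consider the event that $\|\omega\|\le M$ and some $\phi\in\mathbb R^d$ satisfies*

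$$\|\phi\|\le M,\quad \operatorname{dist}\big((K+\omega)\phi,\mathcal F\big)\le\eta,\quad \|(Q\phi)_T\|\le\eta,\quad \min_{r\in T}|\phi_r|\ge\eta^{\theta/4}.\tag{S2}$$

*Its probability is at most $(M\ln\eta^{-1})^{Cd}\,\eta^{\theta|T|/4-\dim\mathcal F}$, where $C=C(\varrho,\theta)$.*

*Proof.* Take an $\eta$-net of the ball of radius $2M^2$ in $\mathcal F$, with at most $(5M^2/\eta)^{\dim\mathcal F}$ points. Define the deterministic set

$$\mathcal D=\Big\{\phi:\ \|\phi\|\le2M,\ \|(Q\phi)_T\|\le2\eta,\ \min_{r\in T}|\phi_r|\ge\tfrac12\eta^{\theta/4}\Big\}.$$

On the event in question, the cube of side $\eta/M^2$ centered at a solution lies in $\mathcal D$. For a single net point $f$, every $\phi'$ in this cube satisfies $\|(K+\omega)\phi'-f\|\le3\eta$.

For fixed $\phi'$ and $f$, this inequality confines each $\omega_r$ to an interval of length $6\eta/|\phi'_r|$. By independence and Fubini's theorem, the probability of the event is at most

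$$\Big(\frac{5M^2}\eta\Big)^{\dim\mathcal F}\Big(\frac{M^2}\eta\Big)^d\int_{\mathcal D}\prod_r\frac{C\eta}{|\phi_r|+\eta}\,d\phi.\tag{S3}$$

The submatrix $Q_{TT}$ lies between $0$ and $1$ and has trace at least $\theta|T|$. So at least $\theta|T|/2$ of its eigenvalues are at least $\theta/2$.

Fix the coordinates outside $T$. In an eigenbasis of $Q_{TT}$, the resulting section of $\mathcal D$ lies in a box whose sides are at most $4M$, with at least $\theta|T|/2$ sides at most $8\eta/\theta$. Its volume is at most $(CM)^{|T|}\eta^{\theta|T|/2}$.

In (S3), each factor with $r\in T$ is at most $C\eta^{1-\theta/4}$. Each other factor integrates to at most $C\eta\ln(3M/\eta)$. Multiplying these bounds proves the lemma. $\square$

## S2 Proof of Theorem 1

### S2.1 Reduction to real vectors

Put $\tau=\sqrt{7/t}$. If $\|H\phi\|\le\|\phi\|/t$, then $\langle\phi,\Gamma\phi\rangle\le\|\phi\|^2/t$. Since $\|\Gamma\|\le2$, also $\|H_0\phi\|\le(1+\sqrt2)t^{-1/2}\|\phi\|$. By the min–max principle,

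$$\mathcal N(t)\le\dim\mathcal K,$$

where $\mathcal K$ is the real spectral subspace of $H_0^2+\Gamma$ for $[0,\tau^2]$.

Set $\kappa=q_0/4$, and let $\Pi$ project onto the modes $q<2\kappa$. Every $\phi\in\mathcal K$ satisfies

$$\|H_0\phi\|,\ \|v^{1/2}\phi_1\|,\ \|v^{1/2}\phi_L\|\le\tau\|\phi\|,\qquad \|\Pi\phi_1\|\le C\tau\|\phi\|.\tag{S4}$$

Suppose also that $|\omega|\le m$ on the support of $\phi$, where $m\ge1$. Solving the real part of (3) successively for $\phi_2,\dots,\phi_L$ gives $\|\phi\|\le(Cm)^L(\|\phi_1\|+\tau\|\phi\|)$. Hence, for large $m$ and $\tau\le e^{-m/3}$,

$$\|\phi\|\le m^C\|\phi_1\|.\tag{S5}$$

### S2.2 Parameters and local approximations

Fix, in this order,

$$\beta=\frac\kappa{128},\qquad\theta=\frac\kappa{2\pi},\qquad\alpha=\frac{\theta\beta}{128L},\qquad\delta=\frac{\alpha^2}{4e^3}.$$

For a large integer $n$ let $D=\lfloor\alpha n\rfloor$. We need three constructions.

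*(a) A polynomial approximation of $\Sigma$.* For $\lambda>2$ we have $\Sigma=\int_{-2}^2\frac{\sqrt{4-u^2}}{2\pi(\lambda-u)}\,du$. Define

$$p_n(\lambda)=\int_{-2}^2\frac{\sqrt{4-u^2}}{2\pi}\,\frac{1-\big(1-(\lambda-u)^2/64\big)^D}{\lambda-u}\,du.$$

This real polynomial has degree less than $2D$. It satisfies $|p_n|\le D$ on $[-2,6]$ and $|p_n-\Sigma|\le e^{-D\delta^2/64}$ on $[2+\delta,6]$.

*(b) A low-pass filter.* Let $Q_n(q)$ be the probability that a binomial variable with $D$ trials and success probability $\cos^2(q/2)$ is at least $\frac D2(\cos^2\kappa+\cos^2\frac\kappa2)$. This is a polynomial in $h=2\cos q$ of degree at most $D$, with $0\le Q_n\le1$.

By Hoeffding's inequality, $Q_n\le e^{-aD}$ for $q\ge2\kappa$ and $Q_n\ge1/2$ for $q\le\kappa$. At distance more than $D$ from the walls, the diagonal entries of $Q_n$ equal $\pi^{-1}\int_0^\pi Q_n\,dq\ge\theta$.

*(c) Modes near the threshold.* Let $I$ be an interval of $n$ sites. Let $\mathcal F_I$ be the space of restrictions to $I$ of real solutions of $(\lambda-2)^Df=0$ on $\mathbb Z$. It has dimension $2D$. Every real sequence $f$ satisfies

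$$\operatorname{dist}(f|_I,\mathcal F_I)\le\sqrt n\,e^{-D}\max_I\big|\delta^{-D}(\lambda-2)^Df\big|.\tag{S6}$$

To see this, subtract the element of $\mathcal F_I$ that agrees with $f$ on the first $2D$ sites, and solve the recurrence. Up to sign and shift, its fundamental solution consists of the Taylor coefficients of $(1-2z\cos q_0+z^2)^{-D}$. These are dominated by the coefficients of $(1-z)^{-2D}$. The first $n+1$ of the latter sum to

$$\binom{n+2D}{2D}\le(2e/\alpha)^{2D}=e^{-D}\delta^{-D},$$

which proves (S6).

Now choose $0<\gamma\le1/4$ so that the three errors $e^{-D\delta^2/64}$, $e^{-aD}$ and $e^{-D}$ are at most $e^{-2\gamma n}$. Finally, take $J$ from Lemma 1.1 with $\epsilon=\gamma\theta/8$.

### S2.3 Bad columns

Let $m$ be a large integer such that

$$m\le2^{-J-3}w,\qquad \tau\le e^{-2^Jm}.\tag{S7}$$

For a column $s$ and $n\in\{2m,\dots,2^Jm\}$, let $I=s\pm(n,2n]$, with the sign pointing toward the farther wall. This interval lies inside the guide. Call its first and last $2D$ columns its *ends*.

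We apply Lemma 1.2 on $\{1,\dots,L\}\times I$ with the following data.

- $K+\omega$ is the compression of the operator obtained from $H_0$ by replacing $\operatorname{Re}\Sigma$ with $p_n$.
- $\mathcal F$ is spanned by all vectors supported on the ends, together with copies of $\mathcal F_I$ on layers $1$ and $L$. Thus $\dim\mathcal F\le8LD\le\theta\beta n/16$.
- $Q$ is the compression of $Q_n$, acting on layer $1$.
- $T$ is any set of at least $\beta n/2$ sites in layer $1$ that avoids the ends.
- $\eta=e^{-\gamma n}$ and $M=m^{C_*}$, for a sufficiently large constant $C_*$.

Call $s$ *bad* if the event of Lemma 1.2 occurs for some such $n$ and $T$, or if $|\omega|>m$ somewhere within $2^{J+1}m$ columns of $s$.

There are at most $2^n$ choices of $T$, and $\theta|T|/4-\dim\mathcal F\ge\theta\beta n/16$. By (D), the potential has sub-Gaussian tails. Therefore

$$\Pr(s\text{ is bad})\le\sum_ne^{Cn\ln n-\gamma\theta\beta n^2/16}+Cme^{-am^2}\le Ce^{-am^2}.\tag{S8}$$

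**Lemma 2.1.** *No nonzero $\phi\in\mathcal K$ vanishes on all bad columns.*

*Proof.* Suppose that $\phi$ does. Then $|\omega|\le m$ on its support, so (S5) holds.

For each scale $n$ and $x\in\{1,L\}$, split

$$(\operatorname{Re}\Sigma-p_n)\phi_x=f_{x,n}+d_{x,n},$$

where $f_{x,n}$ is the spectral part with $|\lambda-2|\le\delta$. The remaining part $d_{x,n}$ is controlled by (a) on $\lambda>2+\delta$. On $\lambda<2-\delta$ we have $v\ge a$, so there it is controlled by (S4). Similarly, $Q_n\phi_1$ is controlled by (b) and (S4).

It follows that each vector in the table has norm at most $m^C\|\phi_1\|$ times its weight.

| Vector | Weight |
|---|---|
| each layer of $\phi$ | $1$ |
| each layer of $H_0\phi$, and $\Pi\phi_1$ | $\tau$ |
| $d_{x,n}$ and $Q_n\phi_1$ | $e^{-2\gamma n}$ |
| $(\lambda-2)^Df_{x,n}$ | $\delta^D$ |

Extend these finitely many vectors to $\mathbb Z$ by images and divide each by its weight. Let $\mathsf e(y)$ be the sum of their squares at $y$. Then

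$$\sum_{s=1}^w\sum_{y\in\mathbb Z}\frac{\mathsf e(y)}{1+(y-s)^2}\le C\sum_{y=1}^w\mathsf e(y)\le m^C\sum_{s=1}^w\phi_1(s)^2.$$

By comparing terms and rescaling $\phi$, we find a column $s$ such that

$$\phi_1(s)=1,\qquad\sum_{y\in\mathbb Z}\frac{\mathsf e(y)}{1+(y-s)^2}\le m^C.\tag{S9}$$

This column is not bad, because $\phi$ does not vanish on it. Within distance $2^{J+1}m$ of $s$, every vector in the table is bounded by $m^C$ times its weight.

Consider the sequence

$$u(y)=\big((1-\Pi)\phi_1\big)(s\pm y)\,\frac{\sin\kappa y}{\kappa y}.\tag{S10}$$

The frequencies of the first factor avoid $(-2\kappa,2\kappa)$, and those of the second lie in $[-\kappa,\kappa]$. So the Fourier transform of $u$ vanishes on $(-\kappa,\kappa)$. By (S9), $|u(0)|\ge1/2$ and $\|u\|\le m^C$.

Lemma 1.1 now provides a scale $n$ and at least $\beta n$ sites of the corresponding interval $I$ at which

$$|\phi_1|\ge\tfrac12e^{-\epsilon n}-m^C\tau\ge e^{-2\epsilon n}=\eta^{\theta/4}.$$

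Removing the ends leaves a set $T$ of at least $\beta n/2$ such sites.

Away from the ends, $(K+\omega)(\phi|_I)$ equals $H_0\phi$ plus the terms $f_{x,n}+d_{x,n}$ on layers $1$ and $L$. By (S6) and (S9), its distance from $\mathcal F$ is at most $m^Ce^{-2\gamma n}\le\eta$. On $T$, the vector $Q(\phi|_I)$ equals $Q_n\phi_1$, so its norm there is also at most $\eta$.

Finally, $\|\phi|_I\|\le M$ by (S9), and $|\omega|\le m$ on $I$ because $s$ is not bad. Thus (S2) holds and $s$ is bad, a contradiction. $\square$

By the lemma, $\dim\mathcal K$ is at most $L$ times the number of bad columns. Hence (S8) gives $\mathrm E\mathcal N(t)\le Cwe^{-am^2}$. Choosing the largest $m$ allowed by (S7) proves (5) for $\ln t\le12w/\theta$. For bounded $t$, the trivial estimate $\mathcal N\le Lw$ suffices.

### S2.4 The far tail

Let $\ell=\ln t>12w/\theta$. Outside an event of probability $Cwe^{-a\ell^2}$, all potentials satisfy $|\omega_r|\le\ell$. Suppose this holds and $\mathcal K\ne0$. By (S5), there is $\phi\in\mathcal K$ with $\|\phi_1\|=1$ and $\|\phi\|\le\ell^C$.

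Choose $s$ with $|\phi_1(s)|\ge w^{-1/2}$. The sequence (S10) satisfies $\|u\|\le C$ and $|u(0)|\ge\frac12w^{-1/2}$. Lemma 1.1, with $m=\lfloor2^{-J-3}w\rfloor$, gives at least $aw$ sites at which $|\phi_1|\ge e^{-w}$.

Summing a geometric series shows that

$$\Pi_{yy}=\frac1{w+1}\sum_{q<2\kappa}(1-\cos2qy)\ge\frac{2\kappa}\pi-\frac C{\min(y,w+1-y)}.$$

After discarding boundedly many sites near the walls, we obtain a set $T$ with $|T|\ge aw$ on which $\Pi_{yy}\ge\theta$.

Apply Lemma 1.2 to the whole slab, with $K+\omega=H_0$, $\mathcal F=0$, $Q=\Pi$ on layer $1$, $M=\ell^C$ and $\eta=t^{-1/3}$. Condition (S2) holds by (S4) and because $\eta^{\theta/4}\le e^{-w}$. A union bound over $T$ gives

$$\Pr(\mathcal N(t)\ge1)\le2^w\ell^{Cw}e^{-aw\ell}+Cwe^{-a\ell^2}\le Ce^{-aw\ell}.$$

Since $\mathcal N\le Lw$, Theorem 1 follows. $\square$

## S3 Proof of Theorem 2

### S3.1 Consequences of Theorem 1

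Markov's inequality and integration of (5) give

$$\Pr(\|G\|\ge t)\le CNe^{-a\Lambda(t)},\qquad\mathrm E\operatorname{Tr}|G|^p\le Ne^{Cp^2}\quad(1\le p\le aN).\tag{S11}$$

**Lemma 3.1.** *For a suitable constant $C_1$, the event $\mathcal G=\{\operatorname{Tr}|G|^6\le C_1N\}$ satisfies $\Pr(\mathcal G^c)\le Ce^{-a\ln^2N}$.*

*Proof.* Put $t_*=N^{1/24}$ and $Y=\int_0^{t_*}6t^5\mathcal N(t)\,dt$. Then $\mathrm EY\le CN$, and $Y=\operatorname{Tr}|G|^6$ whenever $\|G\|<t_*$.

Changing one potential is a rank-one perturbation of $H$. It changes each $\mathcal N(t)$ by at most $1$, and therefore changes $Y$ by at most $N^{1/4}$. Bounded differences give $\Pr(Y>\mathrm EY+N)\le e^{-a\sqrt N}$. By (S11), $\Pr(\|G\|\ge t_*)\le Ce^{-a\ln^2N}$. $\square$

### S3.2 Wave-to-wave fluctuations

We include the standard computation for quadratic forms. Let $A^\circ=A-\bar O$, which has trace zero. Write $c=\mathbf g/\|\mathbf g\|$ for a standard complex Gaussian vector $\mathbf g$. Its length is independent of $c$, and $\mathrm E\|\mathbf g\|^2=N$. By Jensen's inequality, for $|s|\,\|A^\circ\|\le1/2$,

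$$\mathrm E_c\,e^{sN\langle c,A^\circ c\rangle}\le\mathrm E\,e^{s\langle\mathbf g,A^\circ\mathbf g\rangle}=\det(1-sA^\circ)^{-1}\le e^{s^2\operatorname{Tr}(A^\circ)^2}.$$

Optimizing over $s$ gives

$$\Pr\nolimits_c(|O-\bar O|>\varepsilon)\le2\exp\Big(-\frac14\min\Big\{\frac{N^2\varepsilon^2}{\operatorname{Tr}(A^\circ)^2},\frac{N\varepsilon}{\|A^\circ\|}\Big\}\Big).\tag{S12}$$

For every observable, (4) implies

$$\operatorname{Tr}(A^\circ)^2\le16\operatorname{Tr}|G|^4,\qquad\|A^\circ\|\le\|O\|_{\rm Lip}\le8\|G\|^2.$$

On $\mathcal G$ the first quantity is at most $CN$, which proves (6). Taking $t=e^{C\sqrt{\ln N}}$ in (S11) completes part (i).

### S3.3 Sample-to-sample fluctuations

We use the Maurey–Pisier rotation [12] and split the gradient according to $\mathcal G$. Regard $X=N\bar O$ as a function of $\xi$. Since

$$\frac{\partial X}{\partial\omega_r}=-8\operatorname{Re}\big(G\Gamma_-G^*\hat OG\big)_{rr},$$

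we have $\|\nabla X\|^2\le C\operatorname{Tr}|G|^6$.

Let $\xi'$ be an independent copy of $\xi$, and put $\xi_s=\xi\sin s+\xi'\cos s$. For each $s$, the vectors $\xi_s$ and $\dot\xi_s$ are independent standard Gaussians. Because $\mathrm E\|G\|<\infty$, this path almost surely has no singular point (Sec. S0). Consequently,

$$X-\mathrm EX=\mathrm E_{\xi'}\int_0^{\pi/2}\nabla X(\xi_s)\cdot\dot\xi_s\,ds=U_1+U_2,$$

where $U_1$ contains the factor $1_{\mathcal G}(\xi_s)$ and $U_2$ contains $1_{\mathcal G^c}(\xi_s)$.

By Jensen's inequality, $\mathrm Ee^{uU_1}\le e^{Cu^2N}$ for all real $u$. Hence

$$\Pr(|U_1|>N\varepsilon/2)\le2e^{-aN\varepsilon^2}.$$

For $1\le p\le aN$, (S11) gives

$$\mathrm E(\operatorname{Tr}|G|^6)^p\le(Lw)^{p-1}\mathrm E\operatorname{Tr}|G|^{6p}\le N^pe^{Cp^2}.$$

Jensen's inequality, Cauchy–Schwarz and Lemma 3.1 then give

$$\mathrm E|U_2|^p\le(Cp)^{p/2}\,\mathrm E\big[\|\nabla X\|^p1_{\mathcal G^c}\big]\le N^{p/2}e^{Cp^2-a\ln^2N}.$$

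Put $z=\varepsilon\sqrt N$. The claims of part (ii) are trivial for $z<1$, so assume $z\ge1$. Markov's inequality with $p=\max\{1,a\min(\ln z,N)\}$ yields

$$\Pr(|U_2|>N\varepsilon/2)\le Ce^{-a\Lambda(z)-a\ln^2N}.$$

Since $\Lambda(N\varepsilon)\le4\Lambda(z)+\ln^2N$, this proves (7).

For the joint statement, it remains to bound $\Pr_{\omega,c}(|O-\bar O|>\varepsilon)$. Put $t=(N\varepsilon)^{1/8}\ge N^{1/16}$. By (S11), $\|G\|<t$ outside an event of probability $Ce^{-a\Lambda(N\varepsilon)}$. Suppose that $\|G\|<t$.

- If $\varepsilon>N$, then $|O-\bar O|\le8t^2<\varepsilon$.
- If $\varepsilon\le N$, then $\Pr(\mathcal G^c)\le Ce^{-a\Lambda(N\varepsilon)}$. On $\mathcal G$, (S12) gives the bound $2\exp(-a\min\{N\varepsilon^2,(N\varepsilon)^{3/4}\})$.

Both cases give the required estimate. $\square$

## S4 Proof of Theorem 3

Following the optimal-fluctuation idea [7], we build a potential that traps a wave within $O(\ln t)$ columns. We then show by spectral averaging that the trap is effective when the rest of the sample is left random.

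### S4.1 A trapped wave

Fix a column in $[w/4,3w/4]$ and measure $y$ from it. Let $n$ be large, with $n\le w/8$.

As a function of $h$, $\Sigma$ is real analytic near $h=-2$ and bounded by $1$ on $[-2,2]$. So there is $C_0\ge1$ such that its Taylor polynomials $P=\sum_{j<n}s_j(h+2)^j$ satisfy

$$|s_j|\le C_0^j,\qquad|\Sigma-P|\le(C_0|h+2|)^n\quad\text{on }[-2,2].\tag{S13}$$

Near $-2$ the second bound follows from the tail of the series. Elsewhere it follows by bounding $\Sigma$ and $P$ separately.

Put $\rho=1/(10C_0)$, $g(y)=e^{-\rho y^2/n}$ and $\zeta(y)=(-1)^yg(y)$. Let $\bar g=g$ for $|y|\le n$, and $\bar g(y)=e^{\rho n-2\rho|y|}$ otherwise. We claim that, on $\mathbb Z$,

$$|(h+2)^j\zeta|\le(5\rho)^j\,\bar g\qquad(0\le j\le n).\tag{S14}$$

Indeed, $g(y)=\mathrm Ee^{iky}$ for a centered Gaussian $k$ of variance $2\rho/n$. The left side of (S14) at $y$ is therefore $|\mathrm E(2-2\cos k)^je^{iky}|$. Shift the contour by $i\nu$, where $\nu$ is the point of $[-2\rho,2\rho]$ nearest to $2\rho y/n$. This produces the factor $e^{-\nu y+n\nu^2/(4\rho)}=\bar g(y)$. Moreover,

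$$|2-2\cos(k+i\nu)|\le k^2+2\nu^2\le k^2+\rho,\qquad(\mathrm Ek^{2j})^{1/j}\le4\rho\quad(1\le j\le n).$$

Minkowski's inequality proves (S14). In particular, $|P\zeta|\le2\bar g$.

To pass from $\mathbb Z$ to the guide, sum a sequence over its reflections in the walls with alternating signs. This map commutes with $h$, does not increase the $\ell^1$ norm, and fixes sequences supported in the guide. Let $\mathbf 1_n$ be the indicator of $|y|\le n$. Using (S13), (S14), $\sum\bar g\le Cn$ and $\sum_{|y|>n}\bar g\le Ce^{-\rho n}$, we obtain in the guide

$$\|\Sigma(\mathbf 1_n\zeta)-\mathbf 1_nP\zeta\|\le Cn2^{-n}+Ce^{-\rho n}\le Ce^{-\rho n}.\tag{S15}$$

Define the real vector $\varphi$ to be $\mathbf 1_n\zeta$ on layers $1$ and $L$, and $\mathbf 1_ng$ on the other layers. It is supported on the box $\mathcal B=\{1,\dots,L\}\times[-n,n]$. With the convention $\varphi_0=\varphi_{L+1}=P\zeta$, define on $\mathcal B$

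$$\omega^\star_x=\frac{\varphi_{x-1}+\varphi_{x+1}-\lambda\varphi_x}{\varphi_x}.$$

This potential is real, and $|\omega^\star|\le C$.

Let $\mathcal E$ be the event that $|\omega-\omega^\star|\le e^{-n}$ on $\mathcal B$. For Gaussian disorder, and by (S15),

$$\Pr(\mathcal E)\ge e^{-Cn^2},\qquad\|H\varphi\|\le Ce^{-\rho n}\ \text{ on }\mathcal E.\tag{S16}$$

The restriction $R$ of $H\varphi$ to $\mathcal B^c$ is deterministic. By Sec. S0 it satisfies $\|R\|_1\le Cn$.

Let $u$ be the vector on layer $x$ obtained by applying $b$ to the unit vector at the chosen column. Then $\|u\|_1\le C$, and for large $n$,

$$\langle\varphi,u\rangle=(b\,\mathbf 1_ng)(0)\ge a.\tag{S17}$$

To justify (S17), note that the image extension of $\mathbf 1_ng$ is bounded by $1$ and tends to $1$ at each fixed $y$ as $n\to\infty$. The kernel of $b$ is summable. So the left side tends to $b(q=0)>0$, uniformly in $w$.

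### S4.2 Spectral averaging

**Lemma 4.1.** *Under the assumptions of Theorem 3, for $C\le t\le e^{aN}$,*

$$\mathrm E\operatorname{Tr}(A_x-t)_++\mathrm E\operatorname{Tr}(A_{x'}-t)_+\ge Ne^{-C\ln^2t}.$$

*Proof.* Take $n=\lceil20\rho^{-1}\ln t\rceil$ and $\eta=e^{-\rho n/5}$, so that $t\le\eta^{-1/4}$. Define a deterministic positive function $\chi$ on the slab by

$$\chi=1\ \text{ on }\mathcal B,\qquad\chi=(|R|+|u|+1/w)^{1/2}\ \text{ on }\mathcal B^c.$$

Then $\sum_r\chi_r^2\le Cn$. Put $\tilde H=\chi^{-1/2}H\chi^{-1/2}$ and $\tilde u=\chi^{-1/2}u$. We have $\|\tilde u\|\le C$ and $\langle\varphi,\tilde u\rangle\ge a$. On $\mathcal E$,

$$\|\tilde H\varphi\|^2\le Ce^{-2\rho n}+\|R\|_\infty^{1/2}\|R\|_1\le\eta^2.$$

The same bound holds for $\tilde H^*\varphi$, because $\tilde H$ is complex symmetric and $\varphi$ is real.

Consider the rational function

$$\mu(z)=\langle\tilde u,(\tilde H-z)^{-1}\tilde u\rangle=\langle u,(H-z\chi)^{-1}u\rangle.$$

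Since $\operatorname{Im}\tilde H\le0$, it has no poles in the upper half-plane, and $\operatorname{Im}\mu\ge0$ there. By Fubini's theorem, $\mathrm E\|G\|<\infty$ and Sec. S0, it almost surely has no real poles. The Poisson formula therefore gives

$$\eta\operatorname{Im}\mu(i\eta)=\frac1\pi\int\frac{\eta^2\operatorname{Im}\mu(s)}{s^2+\eta^2}\,ds,\qquad\int\operatorname{Im}\mu(s)\,ds=\pi\|\tilde u\|^2\le C.\tag{S18}$$

Let $f=(\tilde H-i\eta)^{-1}\tilde u$. Then $\operatorname{Im}\mu(i\eta)\ge\eta\|f\|^2$. On $\mathcal E$,

$$a\le|\langle(\tilde H^*+i\eta)\varphi,f\rangle|\le C\eta\sqrt n\,\|f\|.$$

Thus $\eta\operatorname{Im}\mu(i\eta)\ge a/n$. The region $|s|>\sqrt\eta$ contributes at most $C\eta$ to the first integral in (S18). Since $t\sqrt\eta\le\eta^{1/4}$, it follows that

$$\int_{|s|\le\sqrt\eta}(\operatorname{Im}\mu(s)-t)_+\,ds\ge a/n\qquad\text{on }\mathcal E.\tag{S19}$$

Now label the chosen column by $y$, write $u=u_y$ and $\chi=\chi^y$, and set

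$$Z_y(\omega)=(\operatorname{Im}\langle u_y,Gu_y\rangle-t)_+.$$

By (S16) and (S19), there is a deterministic $s$ with $|s|\le\sqrt\eta$ and $\mathrm EZ_y(\omega-s\chi^y)\ge e^{-Cn^2}$.

The shift $s\chi^y$ has Euclidean length at most $1$. So the density $\mathsf D_y$ of the shifted Gaussian law with respect to the original one satisfies $\mathrm E\mathsf D_y^4\le C$. Also, $\sum_y\mathrm EZ_y^2\le\mathrm E\operatorname{Tr}|G|^2\le CN$. Summing over $y\in[w/4,3w/4]$ and applying Hölder's inequality,

$$aNe^{-Cn^2}\le\sum_y\mathrm E[Z_y\mathsf D_y]\le\Big(\sum_y\mathrm EZ_y\Big)^{1/2}\Big(\sum_y\mathrm EZ_y^2\Big)^{1/4}\Big(\sum_y\mathrm E\mathsf D_y^4\Big)^{1/4}.$$

Hence $\sum_y\mathrm EZ_y\ge Ne^{-Cn^2}$.

Finally, let $Y^\pm=4b\,(G\Gamma_\pm G^*)_{xx}\,b$, where the subscript denotes the $w\times w$ block of layer $x$. The matrices $Y^-$ and $A_x$ have the same nonzero eigenvalues. By reflection of the slab, the nonzero eigenvalues of $Y^+$ have the same law as those of $A_{x'}$. Since $Y^-_{yy}+Y^+_{yy}=4\operatorname{Im}\langle u_y,Gu_y\rangle$, convexity gives

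$$\sum_\pm\operatorname{Tr}(Y^\pm-t)_+\ge\sum_\pm\sum_y(Y^\pm_{yy}-t)_+\ge\sum_yZ_y.$$

Taking expectations proves the lemma. $\square$

### S4.3 Conclusion

Let $\mathcal M(t)$ be the number of eigenvalues of $A_x\oplus A_{x'}$ above $t$. By (S11), $\mathrm E\operatorname{Tr}(A_x^2+A_{x'}^2)\le CN$. Lemma 4.1 and Cauchy–Schwarz therefore give

$$\mathrm E\mathcal M(t)\ge Ne^{-C\ln^2t}\qquad(C\le t\le e^{aN}).\tag{S20}$$

For part (i), take $t=e^{a\sqrt{\ln N}}$ with $a$ so small that $\mathrm E\mathcal M(t)\ge N^{3/4}$. Changing one potential changes $G$ by a matrix of rank at most one. It therefore changes $\mathcal M(t)$ by at most $4$, outside a null set. Bounded differences give $\Pr(\mathcal M(t)=0)\le e^{-a\sqrt N}$.

On $\mathcal G\cap\{\mathcal M(t)\ge1\}$, one of the matrices $A_{x_*}$ has largest eigenvalue above $t$ and mean eigenvalue at most $C$. Hence $\|I_{x_*}\|_{\rm Lip}\ge t-C$.

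Let $c_1$ be the component of $c$ along the top eigenvector. Then $I_{x_*}\ge t|c_1|^2$ and $\Pr_c(|c_1|^2>r)=(1-r)^{N-1}$. Taking $r=(C+1)/t$ proves (8).

For part (ii), the bound $\mathcal M\le2N$ and (S20) give $\Pr(\mathcal M(t)\ge1)\ge e^{-C\ln^2t}$. On this event $W(x_*;\omega)>t/N$ for one of the two layers, whereas $\mathrm EW(x_*;\omega)\le C$. Take $t=N(\varepsilon+C)$. Since $\ln t\le C\ln(N\varepsilon)$ for $\varepsilon\ge N^{-1/2}$, we obtain (9). $\square$

## S5 Proof of Theorem 4

By the Borel–Cantelli lemma, almost surely both $\mathcal G$ and $\|G\|\le e^{C\sqrt{\ln N}}$ hold for all large $w$. We show that $N^{-1}\operatorname{Tr}A_x^k$ has a deterministic limit for $k=1,2$, using three approximations.

First, replace $G$ by $G_\eta=(H-i\eta)^{-1}$, where $0<\eta<1$. Since $\|(H-i\eta)\phi\|\ge\|H\phi\|$, the singular values of $G_\eta$ are at most those of $G$. Moreover, $G-G_\eta=-i\eta GG_\eta$. By Hölder's inequality for traces, the normalized trace changes by at most

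$$C\eta N^{-1}\operatorname{Tr}|G|^{2k+1}\le C\eta.$$

Second, set to zero all potentials with $|\omega_r|>B$. This changes $G_\eta$ by a matrix of norm at most $2/\eta$, whose rank is at most the number of such sites. By the law of large numbers, the normalized trace changes by at most $C\eta^{-4}(\Pr(|\omega_r|>B)+o(1))$.

Third, with the potential now bounded, write

$$G_\eta=[(H-i\eta)^*(H-i\eta)]^{-1}(H-i\eta)^*.$$

By the Weierstrass theorem, we can approximate this inverse, as well as $\Sigma$, $v$ and $b$, by polynomials, uniformly in $w$. The resulting trace is a sum over columns. Apart from boundedly many columns near the walls, its terms form a bounded, stationary, finitely dependent sequence. Its normalized value therefore converges almost surely to a constant.

The three errors can be made arbitrarily small, in this order. So $N^{-1}\operatorname{Tr}A_x$ and $N^{-1}\operatorname{Tr}(A_x^\circ)^2$ converge almost surely to constants, which we call $W_\infty(x)$ and $\sigma_x^2$. The variance statement follows from the identity [1, Sec. S5]

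$$\operatorname{var}_c(I_x)=\frac{\operatorname{Tr}(A_x^\circ)^2}{N(N+1)}.$$

Let $e_j$ be the eigenvalues of $A_x^\circ$. In its eigenbasis, and with the notation of Sec. S3.2,

$$\sqrt N\,(I_x-W)=\frac N{\|\mathbf g\|^2}\cdot\frac1{\sqrt N}\sum_je_j(|\mathbf g_j|^2-1).$$

The first factor tends to $1$ in probability. Since $\max_j|e_j|=o(\sqrt N)$ and $N^{-1}\sum_je_j^2\to\sigma_x^2$, Lindeberg's theorem gives the Gaussian limit. $\square$
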